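# Supervised Neighborhoods and the Cost of Reusing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention lasso uses the responses twice: to choose the neighbors of a query, and to fit a model to those neighbors. The guarantee for its hard-attention variant needs neighborhoods of order $p\log n$ points, whereas a lasso on a prespecified neighborhood needs order $\log p$. We show that no logarithmic condition can close this gap. In a sparse piecewise affine model with $s$ active features and $\log n\ll\log p\ll n$, the critical neighborhood size for binary responses is $n^{2/(s+2)}(\log p)^{s/(s+2)}$. Between $\log p$ and this size, the neighborhood is correctly localized, yet the prediction converges to an explicit random limit. If the true probability is $q<1/2$, the limit is almost surely below $q$, and it is exactly zero with probability $\sqrt{1-2q}$. Inconsistency also occurs for homoskedastic responses and in polynomial dimension. For subsampled random forests, the same mechanism can make proximity a function of the training label alone, so that softmax attention reweights the classes.

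## 1 Introduction

Take a study with a binary outcome, one informative feature, and a very large number of uninformative ones. A new patient has a true risk of 10%. To estimate it, we grow a CART tree, find the smallest node that contains the patient and at least $\ell$ training points, and average the responses there. Suppose $\ell$ is much larger than $\log p$, and that everyone in the node has a true risk close to 10%. One would expect an estimate close to 10%.

We prove that, over a wide range of $\ell$, the estimate is exactly zero for about 89% of such patients, and its average is about 0.6%.

This procedure is the hard-attention variant of attention lasso when the local lasso selects no features. It was introduced by Craig, Chatterjee and Tibshirani (2025), whom we cite as CCT. Their Theorem 8.1 requires $\ell\gtrsim p\log n$. The factor $p$ comes from a union bound over all rectangles, and they describe it as conservative. CART visits very few of those rectangles, so it is natural to ask: *does the neighborhood that CART actually selects pay more than $\log p$ for having seen the responses?*

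It does, for the following reason. Once a node is small enough that its signal is weak, the best noise feature wins the split. For imbalanced responses, that split removes about $\log p$ points in which the class proportions are *reversed*. One such step barely moves the mean of the remaining node, but every step moves it in the same direction. If the node has $N$ points and mean $q<1/2$, these steps approximately conserve $N^2(1-2q)$. They therefore end at a pure node holding a fraction $\sqrt{1-2q}$ of the points.

We make three contributions.

1. For binary responses, we find the critical neighborhood size and the exact limit law of the prediction below it (Theorem 5.1).
2. We give a criterion for inconsistency with any finite-valued response. It covers examples inside the data model of CCT, and rules out every complexity term of size $p^{o(1)}$ (Theorem 5.2 and Corollary 5.3).
3. We find the limit of the softmax proximity weights of a subsampled forest in high dimension (Theorem 5.5).

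Section 2 describes the procedures, and Section 3 evaluates the limits numerically. Section 4 reviews related work. Section 5 states the results, Section 6 discusses them, and Appendix A contains the proofs.

## 2 Hard and soft attention

### 2.1 Hard attention

The inputs are training data $(X_i,Y_i)_{i=1}^n$, a query $x\in\mathbb R^p$, and integers $k_0$ and $\ell$.

**Algorithm 1 (hard attention; CCT, Section 8).**

1. Grow a CART tree by greedy squared-error splits over all features. Split a node if it has more than $k_0$ points and its responses are not all equal. Children may have any positive size. Break ties by feature index and then by threshold.
2. Let $A$ be the deepest node that contains $x$ and has $N\ge\ell$ training points.
3. Center each feature over the points of $A$, and divide it by its range over those points and $x$. Calling the results $Z_i$, minimize
$$\frac1{2N}\sum_{X_i\in A}(Y_i-\eta-Z_i^\top\theta)^2+\tau_A\|\theta\|_1 .$$
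Return the fitted value $\hat f(x)$ at $x$.

*Remark 2.1 (penalty).* We allow any penalty $\tau_A\ge K\sqrt{(\log p)/N}$, with $K$ a large constant. This includes the usual lasso scale and the larger penalty of CCT. In our regime their penalty tends to infinity, so their prediction is the node mean $\bar Y_A$.

*Remark 2.2 (pure nodes).* CCT also split nodes whose responses are all equal. This does not change $\hat f(x)$.

### 2.2 Softmax proximity weights

**Algorithm 2 (soft attention weights).**

1. Grow $B$ trees, each on an independent subsample of $\lfloor\alpha n\rfloor$ points drawn without replacement. At each node, search a fresh random list of $\lfloor p^\gamma\rfloor$ features, breaking ties between features by their order in the list. Stop as in Algorithm 1.
2. For every training point, let $\hat S_i$ be the fraction of trees in which $X_i$ and $x$ share a leaf.
3. Return weights $W_i\propto\exp(\hat S_i/T)$ that sum to one.

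Attention lasso fits a weighted lasso with such weights, by default at temperature $T=1$. The choice $\gamma=1/2$ is a common software default.

## 3 Examples

The table evaluates our limits for a binary response. The two middle columns describe Algorithm 1 at queries with true probability $q$. The last column describes Algorithm 2 with $\alpha=T=1$ when the overall prevalence is $q$. All entries come from the formulas in Section 5.

| $q$ | $P(\hat f=0)$ | Mean of $\hat f$ | Softmax-weighted mean response |
|---|---|---|---|
| 0.05 | 0.949 | 0.001 | 0.020 |
| 0.10 | 0.894 | 0.006 | 0.044 |
| 0.25 | 0.707 | 0.043 | 0.146 |
| 0.40 | 0.447 | 0.153 | 0.323 |

## 4 Related work

### 4.1 Concentration in response-selected nodes

Wager and Walther (2015) bound the error of all leaf means by order $\sqrt{\log n\log p/\ell}$. They assume that leaves have at least $\ell$ points and that every split leaves a fixed fraction of the points on each side. Their matching lower bound concerns the worst such partition. Our results concern the partition that CART chooses. They show that a large node size alone gives no concentration, even at a typical query.

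Chi et al. (2022), Mazumder and Wang (2023), and Klusowski and Tian (2024) prove high-dimensional consistency for trees of limited depth. Xu, Cai and Tan (2026) obtain pointwise rates by stopping when the impurity decrease reaches the noise level. Our Lemma A.3, on the top of the tree, follows this literature and Lemma B.5.5 of CCT. We do not claim the resulting consistency statement as new. Our subject is what happens below the noise level.

### 4.2 End cuts and lower bounds

The preference of CART for unbalanced splits on noise is classical (Breiman et al., 1984; Ishwaran, 2015). Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2026) use it to prove pointwise and uniform lower bounds in fixed dimension. Their errors come from the variance of *small* nodes, and the integrated error can remain small. Here the error is a bias in *large* nodes, and for binary responses it affects almost every query. Tan, Klusowski and Balasubramanian (2024) give lower bounds for signals that greedy splitting fails to find. In our model the tree finds the signal.

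Rhodes, Cutler and Moon (2023) observe that in-sample proximities exaggerate class separation. Theorem 5.5 gives an exact form of this effect.

### 4.3 Tools

Treating the best of many random splits as an entropy-constrained optimization is in the spirit of Erdős and Rényi (1970). The reversed class proportions are the equality case of an inequality of Kearns and Saul (1998) and Ordentlich and Weinberger (2005). We borrow the word "peel" from Friedman and Fisher (1999).

## 5 Theory

**Data model.** The observations are i.i.d., and the query $x$ is an independent draw from the feature distribution. Write $z=(x_1,\dots,x_s)$ for its active features and $L=\log p$.

- **(A1) Design.** The features are independent and uniform on $[0,1]$.
- **(A2) Response.** $Y$ takes values in a finite set $\mathcal Y\subset[0,1]$. Its conditional law $\nu_z$ depends only on the active features, and each $\nu_z(y)$ is positive and Lipschitz on $[0,1]^s$. Its mean is $f(z)=c_0+\sum_{j\le s}g_j(z_j)$, where each $g_j$ is continuous and has finitely many affine pieces, all with nonzero slope. None of these objects depends on $n$.
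- **(A3) Dimension.** $\log n=o(L)$ and $L=o(n)$.

The regression function is of the type studied by CCT. Define
$$\ell_*=n^{2/(s+2)}L^{s/(s+2)},$$
so that $\ell_*/L\to\infty$. We call the tuning *subcritical* if
$$L=o(\ell),\qquad \ell=o(\ell_*),\qquad k_0=o(\ell_*).$$
For $q<1/2$ and $0<u<1$, put
$$Q(q,u)=\frac12\Big(1-\frac{1-2q}{u^2}\Big)_+ ,$$
and for $q>1/2$ put $Q(q,u)=1-Q(1-q,u)$. The event $f(z)=1/2$ has probability zero.

**Theorem 5.1 (Limit law for binary responses).** *Assume (A1)–(A3) with $\mathcal Y=\{0,1\}$, and let $K$ be large enough. Under subcritical tuning:*

1. *With probability tending to one, the neighborhood lies in one affine piece of $f$, and its active sides have length $O((L/n)^{1/(s+2)})$.*
2. *If $U$ is uniform on $(0,1)$ and independent of $z$, then*
$$\big(f(z),\hat f(x)\big)\ \xrightarrow{\ d\ }\ \big(f(z),Q(f(z),U)\big).$$
3. *The probability that the leaf containing $x$ has at least $\ell$ training points tends to $\mathbb E\sqrt{|1-2f(z)|}$. Outside an event of vanishing probability, such a leaf contains only the class that is more likely at $z$.*

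*If instead $\ell_*=o(\ell)$ and $\ell+k_0=o(n)$, then $\bar Y_A-f(z)\to0$ in probability.*

For $q<1/2$, the limit $Q(q,U)$ has distribution function $\sqrt{(1-2q)/(1-2y)}$ for $0\le y\le q$. Its mean is $(1-\sqrt{1-2q})^2/2$, which is about $q^2/2$ for a rare outcome.

By part 1, averaging *fresh* responses at the same training points would be consistent. The error is therefore caused by reusing the responses.

Binary responses are heteroskedastic, whereas CCT assume constant variance. The next result covers their setting as well. Write $\mu(\pi)$ for the mean of a law $\pi$ on $\mathcal Y$, and $D$ for Kullback–Leibler divergence. Define
$$\psi(\pi,\nu)=\frac{\{\mu(\pi)-\mu(\nu)\}^2}{D(\pi\|\nu)},\qquad 
\rho_\pm(\nu)=\sup\big\{\psi(\pi,\nu):\ \pm\{\mu(\pi)-\mu(\nu)\}>0\big\}.$$
These compare how cheaply the mean of $\nu$ can be moved up and down.

**Theorem 5.2 (Asymmetric responses).** *Assume (A1)–(A3), and suppose $\rho_+(\nu_z)\ne\rho_-(\nu_z)$ for some $z$. There is an $\varepsilon>0$, depending only on (A2), such that for $K$ large enough and any subcritical tuning,*
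$$\liminf_n P\{|\hat f(x)-f(z)|>\varepsilon\}\ge2\varepsilon .$$

**Corollary 5.3 (Polynomial dimension).** *Keep the hypotheses of Theorem 5.2 except (A3). There is an $a_0$ such that, for every fixed $a\ge a_0$, the choices $p=\lceil n^a\rceil$ and $\ell=k_0=\lceil n^{1/(s+2)}\rceil$ give*
$$\liminf_n P\{|\hat f(x)-f(z)|>\varepsilon\}\ge\varepsilon .$$

**Example 5.4 (Constant variance).** Let $\mathcal Y=\{0,\frac12,1\}$, and let $f$ be as in (A2) with values in $[0.03,0.04]$. Put $m_2=f^2+0.025$ and
$$\nu_z(1)=2m_2-f,\qquad \nu_z(\tfrac12)=4(f-m_2).$$
All three probabilities are positive, the mean is $f$, and the variance is $0.025$. This model satisfies every distributional assumption of CCT.

Taking $\pi$ to be the point mass at 1 gives $\rho_+\ge0.96^2/\log(1/0.0132)>0.2$. Since $Y\ge0$, we have $\log\mathbb E e^{-t(Y-f)}\le t^2m_2/2$ for $t\ge0$. The variational formula for $D$ then gives $\rho_-\le2m_2<0.06$. So Corollary 5.3 applies.

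In that corollary $\ell$ is a positive power of $p$. Hence Theorem 8.1 of CCT becomes false if its complexity $p\log n$ is replaced throughout by $\log(np)$, or by any larger quantity of size $(np)^{o(1)}$.

**Theorem 5.5 (Proximity reduces to the label).** *Assume (A1)–(A3) with $\mathcal Y=\{0,1\}$ and $\bar q=\mathbb EY<1/2$. In Algorithm 2, fix $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $T>0$. Suppose $B\to\infty$, $B\le n$ and $k_0=o(n)$. Put $\kappa=\alpha(1-2\bar q)/(1-\bar q)$. Then, in probability,*
$$\frac1n\sum_i\big|\hat S_i-(1-\alpha)(1-2\bar q)-\kappa(1-Y_i)\big|\to0,
\qquad
\sum_iW_iY_i\to\frac{\bar q}{\bar q+(1-\bar q)e^{\kappa/T}} .$$

In this regime the random lists miss the active features, so the forest has no signal to use. One might expect uniform weights, and thus a return to the global fit. Instead each majority-class observation receives $e^{\kappa/T}$ times the weight of a minority-class observation, and averaging over trees does not remove the effect.

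## 6 Discussion

A supervised neighborhood can be close to the query in every relevant feature and still have unrepresentative responses. Moving up the tree until a node is large does not cure this, because the large node is what remains after many selective removals. For binary responses, the cure is to move up past the size $\ell_*$ at which noise features begin to win.

The results give a concrete reason to use sample splitting (Athey and Imbens, 2016), balanced splits, or impurity-based stopping when trees define neighborhoods for a second-stage fit. They also show why purity and localization, which are the natural geometric checks on such neighborhoods, are not enough.

## Appendix A Proofs

Sections A.1–A.4 describe individual splits. Section A.5 follows them down the tree, and Sections A.6–A.8 prove the theorems. Constants $c,C>0$ depend only on (A2) unless stated otherwise. For Bernoulli laws we write $D(a\|q)$.

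With probability $1-O(1/n)$, the training values of each active feature are more than $n^{-3}$ apart. We may then round every active threshold up to a multiple of $n^{-3}$. This changes no partition of the training data, and it changes the path of the query with probability at most $sn^{-2}$. We work with these *grid* thresholds throughout.

### A.1 Outcomes of a split

Consider a node with $N$ points, response counts $N(y)$, and empirical response law $\nu$. A split has children of sizes $k$ and $N-k$, with laws $\pi$ and $\pi'$. Its *outcome* is the vector of counts $k(y)$ in the left child. A node has at most $n^C$ possible outcomes. Define
$$G=k\{\mu(\pi)-\mu(\nu)\}^2+(N-k)\{\mu(\pi')-\mu(\nu)\}^2,$$
$$I=kD(\pi\|\nu)+(N-k)D(\pi'\|\nu),\qquad 
H=\prod_y\binom{N(y)}{k(y)}\Big/\binom Nk .$$
CART maximizes the gain $G$. The number $H$ is the probability that a uniformly random $k$-subset has the given counts. All three quantities are symmetric in the children, and
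$$G\le I/2,\qquad |I+\log H|\le C\log n. \tag{A.1}$$

The first bound is Pinsker's inequality. For the second, let $P_k(\pi)$ be the probability that $k$ independent draws from $\nu$ have empirical law $\pi$. Then $H=P_k(\pi)P_{N-k}(\pi')/P_N(\nu)$, and
$$(k+1)^{-|\mathcal Y|}e^{-kD(\pi\|\nu)}\le P_k(\pi)\le e^{-kD(\pi\|\nu)}$$
(Cover and Thomas, 2006, Theorem 11.1.4).

Call a split of an impure node *mixed* if one child contains both the largest and the smallest response of the node. For binary responses, a split that is not mixed separates the classes, and we call it *perfect*.

**Lemma A.1.** *For every mixed split, there is an outcome with strictly larger gain and probability at least $H/n^2$.*

*Proof.* By reflection, assume that the child containing both extremes has mean at most that of the other child. Let $y$ be the largest response.

If the other child contains a response below $y$, exchange that response with a copy of $y$. This keeps the sizes and widens the gap between the means.

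Otherwise the other child consists of $k$ copies of $y$, and $G=kN\{y-\mu(\nu)\}^2/(N-k)$. Moving one more copy into it increases $G$.

Either operation changes two binomial coefficients in $H$, each by a factor between $1/N$ and $N$. ∎

### A.2 Inactive features

Call an outcome *rare* if $H<n^4/p$.

**Lemma A.2.** *With probability tending to one, the following hold throughout the tree.*

(a) *Every outcome with $H\ge n^2/p$ is realized by an inactive feature. Consequently, every mixed split made by CART is rare and has $I\ge L-C\log n$.*

(b) *If an inactive feature $j$ has been used at most once above a node, then every split of that node on $j$ has $I\le L+C\log n$.*

(c) *On no path are the first two splits on an inactive feature both rare.*

(d) *Suppose a rare split uses an inactive feature for the first time on its path. Then a child with $k$ points has relative volume $u$ satisfying $|Nu-k|\le C(\sqrt{k\log n}+\log n)$.*

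(e) *In the setting of (b), if a child of a split on $j$ has relative volume $u$ and contains no response equal to $y$, then $\{N(y)-1\}u\le2L$.*

*Proof.* Condition on the responses and the active features.

For (a), fix a subset of the sample and an outcome with $H\ge n^2/p$. All inactive features miss the outcome with probability at most $(1-n^2/p)^{p-s}\le e^{-n^2/2}$. Take a union bound over $2^n$ subsets and $n^C$ outcomes. The consequence follows from Lemma A.1 and (A.1).

For the other parts, fix $j$ and condition on all other features too. Deleting a losing feature does not change the winning split. So a node with no $j$-split above it belongs to the tree grown without $j$.

A node with exactly one $j$-split above it can be specified by three choices:

- a node of the tree grown without $j$;
- a cut rank in feature $j$, and a side;
- a node of the tree grown without $j$ on the resulting child.

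Numbering the nodes of each tree in a fixed order gives at most $n^C$ specifications. Fix one, and condition on the set of points in the child and on the threshold. The $j$-order of the points in the final node is then uniformly random. Except possibly for the point defining the threshold, their $j$-values are independent and uniform on the current interval.

Thus each outcome has conditional probability $H$. A union bound over $p$ features and $n^C$ specifications and outcomes excludes all outcomes with $H<n^{-C'}/p$, for $C'$ large. With (A.1), this proves (b).

The probability that (c) fails is at most $p\,n^C(n^4/p)^2$, which tends to zero by (A3).

For (d), the volume $u$ has law $\mathrm{Beta}(k,N-k+1)$ or $\mathrm{Beta}(k+1,N-k)$, independently of the order. By Bernstein's inequality, the stated bound fails with probability at most $n^{-C'}$, where $C'$ can be made arbitrarily large. The total failure probability is at most $p\,n^C(n^4/p)\,n^{-C'}\to0$.

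For (e), an end interval of relative length $2L/\{N(y)-1\}$ contains no response $y$ with probability at most $e^{-2L}$. A union bound gives $n^C/p\to0$. ∎

### A.3 Active features

For a node or rectangle, let $w_j$ be its active side lengths and $w=\max_jw_j$.

**Lemma A.3 (Top of the tree).** *Ignore the stopping threshold $k_0$. With probability tending to one, the path of every $z$ begins with active splits and reaches a node $A_0(z)$ with*
$$N\asymp\ell_*,\qquad w\asymp(L/n)^{1/(s+2)},\qquad Nw^2\asymp L .$$
*Each of these splits leaves a fraction at least $c$ of the points in both children. Every node up to and including $A_0(z)$ has $N\asymp nw^s$, and its response law is within $C(w+\sqrt{\log n/N})$ of $\nu_z$.*

*Proof.* There are at most $n^C$ grid rectangles $R$ in the active features. Write $|R|$ for the volume and $N_R$ for the count. By Bernstein's and Hoeffding's inequalities, with probability tending to one, all of them satisfy
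$$|\sqrt{N_R}-\sqrt{n|R|}|\le C\sqrt{\log n},$$
and the empirical response law of $R$ is within $C\sqrt{\log n/N_R}$ of its population law.

Let $\mu_R$ be the population mean on $R$. For an active cut with children $R'$, put $\Delta=\sum_{R'}n|R'|(\mu_{R'}-\mu_R)^2$. The quantities $\sqrt G$ and $\sqrt\Delta$ are the Euclidean norms of the vectors with entries $\sqrt{N_{R'}}(\bar Y_{R'}-\bar Y_R)$ and $\sqrt{n|R'|}(\mu_{R'}-\mu_R)$. Comparing entries gives
$$|\sqrt G-\sqrt\Delta|\le C\sqrt{\log n}. \tag{A.2}$$

By additivity of $f$, a cut of side $j$ at relative position $u$ has
$$\Delta\le Cn|R|\,u(1-u)w_j^2. \tag{A.3}$$

For a lower bound, suppose $w\ge n^{-1/2}$. Let $[a,b]$ be the longest side, in feature $j$, and let $\Phi(t)=\int_a^t(g_j-\bar g_j)$, where $\bar g_j$ is the average over $[a,b]$. A cut at $t$ has $\Delta=n|R|\Phi(t)^2/\{(t-a)(b-t)\}$.

The function $g_j$ is affine, with nonzero slope, on a subinterval of length at least $cw$. So $\Phi$ has a second difference of size at least $cw^2$ at three equally spaced grid points, and $|\Phi|\ge cw^2$ at one of them. Hence
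$$\max\Delta\ge cn|R|w^2. \tag{A.4}$$

Call a node *large* if $n|R|w^2\ge K_0L$, with $K_0$ a large constant. The root is large. Consider a large node with only active splits above it. Its inactive gains are at most $L$, by Lemma A.2(b) and (A.1). By (A.2) and (A.4), the winning split is active and has $\Delta\ge\frac12\max\Delta$. Then (A.3) gives $w_j\ge cw$ and $u(1-u)\ge c$.

The split side of each child therefore has length at least $cw$, and its other sides are unchanged. By induction, all active sides remain comparable to $w$. Let $A_0(z)$ be the first node that is not large. Its parent is large and was split in a balanced way, so $nw^{s+2}\asymp L$. The remaining claims follow from the concentration bounds and the Lipschitz assumption. ∎

**Lemma A.4 (Later active cuts).** *Fix $r$. With probability tending to one, the following holds for every node whose path consists of an initial run of active splits, followed by any number of inactive splits interspersed with at most $r$ active ones. Let $M$ be the number of its responses that differ from the most frequent value. Every active cut at relative position $u$, with $k$ points on the left, satisfies*
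$$I\le CMw^2u(1-u)+C_r\log n,\qquad |k-Nu|\le CNw+C_r\sqrt{N\log n}.$$
*A child containing no copy of the most frequent response has relative volume at most $C_r\log n/N$. Only $C_r$ depends on $r$.*

*Proof.* Condition on the responses and the inactive features. Such a node can be specified by first choosing an active grid rectangle. We then alternate between choosing a node of the tree grown on the current points using only inactive features, and choosing an active grid cut and a side. Including the final cut, there are at most $n^{C(r+1)}$ specifications.

Fix one, and reveal the successive sets of points. These reveal only membership in nested, fixed rectangles. The active features of the points in the final node are therefore conditionally independent. A point with response $y$ has density proportional to $z\mapsto\nu_z(y)$ on the final rectangle.

Hence $k(y)$ is binomial with parameters $N(y)$ and $u(y)$. By (A2),
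$$|u(y)-u|\le Cw\,u(1-u),\qquad u(y)\asymp u,\qquad 1-u(y)\asymp1-u .$$
Put $\hat u(y)=k(y)/N(y)$. Chernoff's inequality and a union bound give
$$N(y)\,D(\hat u(y)\|u(y))\le C_r\log n \tag{A.5}$$
for all specifications and all $y$.

Let $y_0$ be the most frequent response. The identity $I=\sum_yN(y)D(\hat u(y)\|k/N)$ holds, and the pooled proportion $k/N$ minimizes this sum. So
$$I\le\sum_yN(y)D(\hat u(y)\|u(y_0)).$$
The variational formula for divergence gives
$$D(a\|b')\le2D(a\|b)+\frac{(b-b')^2}{b'(1-b')}.$$
Apply this with $b=u(y)$ and $b'=u(y_0)$. The last term vanishes for $y=y_0$, and is at most $Cw^2u(1-u)$ otherwise. With (A.5), this proves the first bound.

The second bound follows from (A.5) and Pinsker's inequality. The last claim follows from (A.5) for $y_0$, since $D(0\|b)\ge b$ and $N(y_0)\ge N/|\mathcal Y|$. ∎

### A.4 The shape of a winning inactive split

We need two facts about $\psi$. First, suppose distinct laws $\pi_n$ and $\nu_n$ both converge to a fully supported $\nu$. Then $D(\pi_n\|\nu_n)$ is asymptotic to half the chi-squared divergence, so Cauchy–Schwarz gives
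$$\limsup\psi(\pi_n,\nu_n)\le2\operatorname{Var}(\nu)\le\rho_-(\nu). \tag{A.6}$$
The second inequality follows by taking $\pi(y)=\nu(y)\{1-t(y-\mu(\nu))\}$ and letting $t\downarrow0$.

By (A.6) and compactness, $\rho_-$ is upper semicontinuous at fully supported laws. Also $\rho_+$ is lower semicontinuous there, directly from its definition. So $\rho_+>\rho_-$ is an open condition.

Second, *for a Bernoulli law with mean $q<1/2$, we have $\rho_+>\rho_-$, and $\psi$ is maximized only at the Bernoulli law with mean $1-q$.* This is the equality case cited in Section 4.3. To check it, put
$$\phi=\frac{\log\{(1-q)/q\}}{1-2q},\qquad F(a)=D(a\|q)-\phi(a-q)^2 .$$
Both $F$ and $F'$ vanish at $q$ and $1-q$, so $F'$ has a third zero between them. The function $F''(a)=1/\{a(1-a)\}-2\phi$ has at most two zeros. Hence $F'$ has no further zeros, and $F''>0$ outside $(q,1-q)$. It follows that $F>0$ except at $q$ and $1-q$, and that $F''(q)>0$. This proves the claim.

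**Lemma A.5.** *Let $\mathcal V$ be a compact set of fully supported laws on which $\rho_+>\rho_-$. Consider nodes with $\nu\in\mathcal V$ and $N/L\to\infty$, on the event of Lemma A.2. Suppose the CART split has $I\le(1+o(1))L$. Then, uniformly, its smaller child has size $k\asymp L$ and a law $\pi$ with $\mu(\pi)\ge\mu(\nu)+c$. The constants depend on $\mathcal V$. For binary responses with mean $q$, we have $\mu(\pi)=1-q+o(1)$.*

*Proof.* It suffices to consider a subsequence on which the node laws $\nu_n$ and the smaller-child laws $\pi_n$ converge, say to $\nu$ and $\pi$.

Fix $\epsilon>0$ and a law $\pi^\circ\ne\nu$. Form a child of size $\lfloor(1-\epsilon)L/D(\pi^\circ\|\nu)\rfloor$ with proportions $\pi^\circ$, up to rounding. Its complement contributes $O(L^2/N)=o(L)$ to $I$. This outcome has $I=(1-\epsilon+o(1))L$, so it is realized, by (A.1) and Lemma A.2(a). Its gain is $(1-\epsilon+o(1))L\,\psi(\pi^\circ,\nu)$.

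Optimizing over $\pi^\circ$ and $\epsilon$, the winning split has
$$G\ge(\rho_+(\nu)-o(1))L,\qquad\text{and so}\qquad G/I\ge\rho_+(\nu)-o(1).$$

The ratio $G/I$ is a weighted average of $\psi(\pi_n,\nu_n)$ and $\psi(\pi_n',\nu_n)$. The larger child has $D(\pi_n'\|\nu_n)\le2I/N\to0$. By (A.6), its ratio is at most $\rho_-(\nu)+o(1)$. The smaller child's ratio must therefore be at least $\rho_+(\nu)-o(1)$.

By (A.6) again, $\pi\ne\nu$. Hence $\psi(\pi,\nu)=\rho_+(\nu)$ and $\mu(\pi)>\mu(\nu)$. In the binary case this forces $\mu(\pi)=1-\mu(\nu)$. Finally, the smaller child contributes between $G/2$ and $G$ to the gain, and $G\asymp L$. So $k\asymp L$. ∎

Lemma A.5 does not cover nodes that are nearly pure. A cruder estimate suffices there.

**Lemma A.6.** *There is a $\delta_0>0$ with the following property, on the event of Lemma A.2 and for large $n$. Suppose a binary node has mean $0<q\le\delta_0$, and its CART split is mixed with $I\le2L$. Put $\lambda=\log(1/q)$. If the smaller child has $k$ points, of which $m$ are ones, then*
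$$k\le64m,\qquad \frac{L}{16\lambda}\le m\le\frac{4L}{\lambda}.$$

*Proof.* Let $M=Nq$ and $k^\circ=\min\{M,\lfloor L/(4\lambda)\rfloor\}$. Note that $L/\lambda\to\infty$, because $\lambda\le\log n$. A child consisting of $k^\circ$ ones has
$$H=\binom M{k^\circ}\Big/\binom N{k^\circ}\ge(q/e)^{k^\circ}\ge e^{-L/2},$$
so this outcome is realized. If $k^\circ=M$, it is perfect and beats every mixed split, a contradiction. Thus the winner has $G\ge k^\circ(1-q)^2\ge L/(8\lambda)$.

Put $a=m/k$. Then $k(a-q)^2\ge L/(16\lambda)$ and $kD(a\|q)\le2L$, so
$$D(a\|q)\le32\lambda(a-q)^2 .$$
Since $D(a\|q)\ge(a-q)^2/\{2\max(a,q)\}$, we get $\max(a,q)\ge1/(64\lambda)$. For small $\delta_0$, this forces $a\ge e\sqrt q$.

Consequently $D(a\|q)\ge a\log\{a/(eq)\}\ge a\lambda/2$. Comparing with the last display gives $a\ge1/64$. Multiplying by $k$ gives $m\le4L/\lambda$. Finally, $m\ge k(a-q)^2\ge L/(16\lambda)$. ∎

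### A.5 The trunk

Assume subcritical tuning, fix $z$, and work on the events above. Starting from $A_0=A_0(z)$, define nodes $A_1,A_2,\dots$ as follows.

- At a mixed active split, take the child containing $z$.
- At a mixed inactive split, take the larger child. We call this step a *peel*.
- At a perfect binary split, take the larger child.

We call this sequence the *trunk*. It does not depend on the inactive features of the query. Write $N_t$, $M_t$, $w_t$ and $\nu_t$ for the quantities belonging to $A_t$.

Suppose all earlier trunk splits were mixed, at most $r$ of them were active, and $N_t\ge c_*\ell_*$ for a fixed $c_*>0$. We record four facts.

**(T1) Every candidate split has $I\le CL$, and every inactive one has $I\le(1+o(1))L$.**

Earlier peels were rare, so they used distinct features, by Lemma A.2(a) and (c). Thus Lemma A.2(b) applies. For active cuts, use Lemma A.4 and $N_tw_t^2\le N_0w_0^2\le CL$.

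In particular, the larger child has a law within $o(1)$ of $\nu_t$. If all response frequencies are bounded below, that child contains every response value, and the split is mixed.

**(T2) The number of mixed active splits on the trunk is at most a constant $r_0$. Each requires $M_t\ge cN_t$, keeps a fraction at least $c$ of the points, and changes $\nu_t$ by $o(1)$.**

Such a split has $I\ge L-C\log n$. Lemma A.4 then gives $M_tw_t^2u(1-u)\ge cL$, where $c$ does not depend on $r$. Since $w_t\le w_0$ and $N_0w_0^2\le CL$, it follows that
$$u(1-u)\ge c,\qquad M_t\ge cN_t,\qquad N_t\ge cN_0 .$$
By Lemma A.4, both children contain at least $cN_t$ points. By (T1), their laws are within $o(1)$ of $\nu_t$.

Each such split reduces $N_t$ by a fixed factor, and none can occur once $N_t<cN_0$. This gives a bound $r_0$ that does not depend on $r$. From now on take $r=r_0$.

**(T3) At a peel, the query leaves the trunk with conditional probability $u_t$, the relative volume of the smaller child. If that child has size $k\asymp L$, then $u_t=(1+o(1))k/N_t$.**

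The peel is rare and uses a new feature, so Lemma A.2(d) applies.

**(T4) If $A_t$ is the neighborhood of the query, then $\hat f(x)=\mu(\nu_t)$.**

Up to an additive constant, a range-normalized feature is an average of threshold indicators. The sum of the centered responses on one side of a threshold has square $Gk(N_t-k)/N_t\le GN_t/4$. Therefore
$$\Big|\frac1{N_t}\sum_{X_i\in A_t}Z_{ij}(Y_i-\bar Y_{A_t})\Big|\le\frac12\sqrt{\frac{\max G}{N_t}}\le C\sqrt{\frac L{N_t}} .$$
For $K>C$, the optimality conditions force $\hat\theta=0$. The same conclusion is immediate in a pure node.

### A.6 Proof of Theorem 5.1

Part 1 follows from Lemma A.3. Indeed, $A_0(z)$ has at least $\ell$ points, so it contains the neighborhood. Almost every $z$ has positive distance from the boundaries of the affine pieces.

For the final assertion, suppose $\ell_*=o(\ell)$. Then the neighborhood is an ancestor of $A_0(z)$, and the splits down to $A_0(z)$ are balanced. Thus $\ell\le N\le C(\ell+k_0)=o(n)$, and Lemma A.3 gives $\bar Y_A-f(z)\to0$.

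For parts 2 and 3, fix $z$ with $q=f(z)<1/2$. The other case follows by exchanging the labels. Let $q_t$ be the mean of $A_t$, so that $q_0=q+o(1)$. Fix a small $\delta<\min\{\delta_0,q/2,1/128\}$, smaller also than the constant in (T2).

*First phase: $q_t>\delta$.* By (T1), the split is mixed. By Lemma A.5, a peel removes $k\asymp L$ points, of which a fraction $a=1-q_t+o(1)$ are ones. Peels therefore decrease $q_t$, and (T2) gives $q_t\le q+o(1)$.

Since $a>1/2$, a run of consecutive peels removes at most twice as many points as ones. It leaves a fraction at least $1-2q-o(1)$ of the points. There are at most $r_0+1$ runs. By induction, $N_t\ge2c_*\ell_*$ throughout this phase, for a constant $c_*$ that depends on $q$ but not on $\delta$. This justifies the use of (T1)–(T4). The nodes are impure and have more than $k_0$ points, so splitting continues until $q_t\le\delta$.

At a peel, $q_{t+1}=q_t-k(a-q_t)/(N_t-k)$. Hence, uniformly,
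$$\log\frac{1-2q_{t+1}}{1-2q_t}=(2+o(1))\frac k{N_t}=-(2+o(1))\log(1-u_t).$$
The active splits contribute $o(1)$ in total to the sum of the left side. That sum is bounded. So the conditional probability that the query reaches $A_t$ is
$$P_t=\prod_{\text{peels }i<t}(1-u_i)=\sqrt{\frac{1-2q}{1-2q_t}}+o(1), \tag{A.7}$$
uniformly up to and including the first $t$ with $q_t\le\delta$.

*Second phase: $q_t\le\delta$.* Let $N'$ be the node size at the start of this phase. By (T2), no mixed active split can occur. By Lemma A.6, each peel removes $O(L)$ points, of which at least $1/64$ are ones. So $q_t$ keeps decreasing.

At most $64\delta N'\le N'/2$ points are removed in this phase, and therefore $N_t\ge c_*\ell_*$. The trunk ends in a leaf of zeros, possibly after a perfect split. A perfect split removes $M_t\le I\le CL$ points, since its $I$ is at least $M_t\log(1/q_t)$.

Suppose a peel removes $m_t$ ones. Lemmas A.2(d) and A.6 give
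$$u_t\le\frac{CL}{N'}\le C\,\frac{m_t}{N'}\log\frac{N'}{M_t}.$$
Since $M_{t+1}=M_t-m_t$, the sum over the second phase satisfies
$$\sum_tu_t\le C\int_0^\delta\log(1/y)\,dy=C\delta\log(e/\delta). \tag{A.8}$$

*The limit law.* Every child removed by a peel or a perfect split has $O(L)<\ell$ points. Every trunk node has at least $\ell$ points. The neighborhood is therefore the last trunk node that contains the query. By (T4), the prediction is its mean.

Fix $y\in(\delta,q)$, and let $t$ be the first index with $q_t\le y$. Then $q_t=y+o(1)$. A query that leaves the trunk before $A_t$ has prediction above $y$. A query that reaches $A_t$ has prediction at most $y+o(1)$.

Since $\delta$ is arbitrary, (A.7) shows that the conditional distribution function of $\hat f(x)$ converges to $\sqrt{(1-2q)/(1-2y)}$ for $0<y<q$. All predictions lie in $[0,q+o(1)]$. The limit is the law of $Q(q,U)$, and integrating over $z$ proves part 2.

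*The large leaf.* By (A.7) and (A.8), the query survives all peels with probability
$$\sqrt{1-2q}+O(\delta\log(e/\delta))+o(1).$$

It remains to consider a final perfect split. By Lemmas A.2(e) and A.4, its smaller child has relative volume $O(L/N_t)$. For large $n$ this is at most $\epsilon_n=\sqrt{L/\ell_*}\to0$. Distinct perfectly split nodes are disjoint, because their children are pure. So, over the whole tree, the children of perfect splits with relative volume at most $\epsilon_n$ have total volume at most $\epsilon_n$.

Outside this set, the query's leaf has at least $\ell$ points exactly when the query survives all peels. Integrating over $z$ and letting $\delta\downarrow0$ proves part 3. ∎

### A.7 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* By reflection, assume $\rho_+>\rho_-$ at some $\nu_{z_0}$. Since this condition is open, it holds on a closed total-variation ball $\mathcal V$ of fully supported laws, centered at $\nu_{z_0}$, with some radius $4\eta>0$. The set of $z$ for which $\nu_z$ is within $\eta$ of $\nu_{z_0}$ has positive volume. Fix such a $z$.

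Follow its trunk until the sum of $k/N_t$ over the peels first reaches $\eta$. By Lemma A.5, each term is $o(1)$. A peel changes $\nu_t$ by at most $k/(N_t-k)$ in total variation. Together with (T2), this shows by induction that $\nu_t\in\mathcal V$ and $N_t\ge c\ell_*$ throughout. So all these splits are mixed, and (T1)–(T4) apply.

By Lemma A.5, each peel lowers the node mean by at least $ck/N_t$. By (T3), the query leaves the trunk while the accumulated sum lies between $\eta/2$ and $\eta$ with probability $e^{-\eta/2}-e^{-\eta}+o(1)$. On that event, (T4) gives
$$\hat f(x)\le f(z)-c\eta/2+o(1).$$
Integrate over $z$. All constants depend only on (A2). ∎

*Proof of Corollary 5.3.* Suppose the claim fails. We can then choose $a_i\to\infty$ and an increasing sequence $n_i$ with $\log n_i\ge a_i$, such that the error probability at $(n_i,a_i)$ is below $\varepsilon$. Along this sequence $L/\log n\to\infty$ and $L\le2\log^2n$. So (A3) holds and the tuning is subcritical, contradicting Theorem 5.2. ∎

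### A.8 Proof of Theorem 5.5

*Making the trees independent.* Draw $n$ feature lists for each tree in advance, and use them in the order in which nodes are split. There are at most $n^2$ lists. With probability at least $1-sn^2p^{\gamma-1}\to1$, none contains an active feature.

Call a feature *shared* if it appears in two lists. The expected shared fraction of any list is at most $n^2p^{\gamma-1}$. Grow a modified forest with all shared features deleted.

Condition on the lists as unordered sets. At a node of the modified forest, no feature in its original list has been used to construct that node. These features are therefore exchangeable, and random tie-breaking makes the best one uniform on the list. It is shared with probability equal to the shared fraction.

A union bound shows that the two forests agree with probability at least $1-n^4p^{\gamma-1}-o(1)\to1$. By Markov's inequality, every list also keeps at least half of its features with probability tending to one.

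We work with the modified forest, conditionally on the lists, the subsamples and the responses. Its trees use disjoint features and are therefore independent. By Hoeffding's inequality, we may assume that every subsample has mean $\bar q+o(1)$.

*One tree.* Lemma A.2 holds with $p$ replaced by $p^\gamma$. Part (a) needs one extra union bound over the lists. The other parts hold because each list is independent of the node at which it is used.

The two-phase argument of Section A.6 now applies from the root. There are no active splits, and the initial size $\lfloor\alpha n\rfloor$ is much larger than both $L$ and $k_0$.

Put $g=\sqrt{1-2\bar q}$. With probability tending to one, the tree has a leaf of zeros with volume $g+o(1)$, and every other leaf has volume $o(1)$. The large leaf also contains a fraction $g+o(1)$ of the subsample. This is because $k/N_t=(1+o(1))u_t$ in the first phase, and the second phase removes a fraction at most $64\delta$.

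*The proximities.* Fix an observation $i$. The conditional probability that it shares a leaf with the query has the following limits, uniformly over the trees.

- If $i$ is outside the subsample, its inactive features are independent of the tree. The probability is the expected sum of squared leaf volumes, which tends to $g^2$.
- If $i$ is in the subsample and $Y_i=1$, it lies outside the large leaf. The probability tends to zero.
- If $i$ is in the subsample and $Y_i=0$, we use exchangeability of the subsample zeros. A fraction $g/(1-\bar q)+o(1)$ of them lie in the large leaf, so the probability tends to $g^2/(1-\bar q)$.

The events for different trees are conditionally independent, so $\hat S_i$ has conditional variance at most $1/(4B)$. The fraction of subsamples containing $i$ tends to $\alpha$. Hence
$$\hat S_i=(1-\alpha)g^2+\frac{\alpha g^2}{1-\bar q}(1-Y_i)+o_P(1).$$
Boundedness and exchangeability over $i$ give the first assertion. The second follows because $t\mapsto e^{t/T}$ is Lipschitz on $[0,1]$ and $n^{-1}\sum_iY_i\to\bar q$. ∎

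### A.9 Scope and limitations

The exact laws require binary responses and $p$ growing faster than every power of $n$. Corollary 5.3 gives inconsistency in polynomial dimension, but we have not determined its exponent. In particular, we show that some positive power of $p$ is unavoidable in a guarantee of the form given by CCT, not that the first power is. We do not treat the window $\ell\asymp\ell_*$, continuous responses, or dependent features.

The forest result uses subsampling rather than the bootstrap, and it concerns the weights and their weighted mean response. Cross-validated blending with a global model is not analyzed, and it may reduce the effect of the bias on the final prediction.
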